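\documentclass[a4paper,10pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\T}{\top}
\newcommand{\ps}[1]{\langle #1\rangle}

\title[Lotka-Volterra systems with trait-based interactions]{Equilibria of large Lotka-Volterra systems\\ with trait-based interactions:\\ a Gaussian law for diffuse exchangeable matrices}
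\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Lotka-Volterra systems in which the effect of one species on another is a function of their two i.i.d.\ traits and of a noise attached to the pair. Two conditions are imposed on the interaction matrix. It is diffuse, in the sense of moment bounds on its norm and on the projections of its rows and columns, and the top eigenvalue of its symmetric part stays below the self-regulation by a fixed margin. For growth rates with bounded moments, we prove that the equilibrium abundances are asymptotically truncated Gaussian, with trait-dependent parameters given by four explicit equations. Under a non-degeneracy condition, we also obtain the proportion of surviving species. The convergences hold in probability. The matrix need not be symmetric, invariant, or built from independent entries, and no concentration of quadratic forms is assumed.

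As an application, take $N$ species with equal growth rates and uniform traits on the unit sphere of $\RR^d$, $d\to\infty$, competing through a fixed Gaussian kernel. The surviving proportion tends to $1$ when $N\sim d^s$ with $s>0$ not an integer. When $N\sim 2d^k/k!$, it has a smaller limit, which approaches $1/2$ as $k$ grows.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Equilibrium of a large Lotka-Volterra system}
Consider $N$ species whose abundances obey the Lotka-Volterra (LV) equations
\begin{equation}\label{eq:LV}
\frac{dx_i}{dt}=x_i\Big(r_i-x_i+\sum_{j\ne i}\Sigma_{ij}x_j\Big),\qquad x_i(0)>0,\quad 1\le i\le N .
\end{equation}
If the symmetric part of $I-\Sigma$ is positive definite, all the trajectories converge to the same point $x^\star$ \cite[Theorem 3.2.1]{Tak}. This point is the unique solution of the Linear Complementarity Problem (LCP)
\begin{equation}\label{eq:LCP}
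x^\star=(r+\Sigma x^\star)_+ .
\end{equation}
For a large random $\Sigma$, one wants to know which species survive and how their abundances are distributed.

Methods of statistical physics predict a truncated Gaussian distribution \cite{Bun,Gal}. Akjouj, Hachem, Ma\"ida and Najim \cite{AHMN} proved this for Wigner and Wishart matrices, using Approximate Message Passing (AMP). Their approach has since been extended to variance profiles \cite{Hac}, elliptic matrices \cite{GHN1} and correlation profiles \cite{GHN2}.

\subsection*{Interactions built from traits}
In niche theory, interaction coefficients are not drawn independently. They are functions of the traits of the species \cite{ML}. This is the motivation for the Wishart model in \cite{AHMN}, where it appears as a special case of the kernel matrices discussed in \cite[\S 4.6]{Tour}. That case is very particular, since the kernel is bilinear and the coordinates of the traits are independent.

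This article treats the general model
\begin{equation}\label{eq:model}
\Sigma_{ij}=F(\xi_i,\xi_j,\omega_{ij})\quad(i\neq j),\qquad \Sigma_{ii}=0,\qquad r_i=r(\xi_i).
\end{equation}
Here the traits $\xi_i$ are i.i.d., the $\omega_{ij}=\omega_{ji}$ are i.i.d.\ noises, and the trait space, $F$ and $r$ may depend on $N$. By the Aldous-Hoover theorem \cite[Chapter 7]{Kal}, this is the form of every infinite array whose law is invariant under relabelling of the species and in which disjoint groups of species are independent.

Theorem \ref{th:main} determines the equilibrium of \eqref{eq:model} under moment bounds and a stability margin. Given its trait $\xi$, a species has an abundance distributed asymptotically as
\[
\frac{\big(r(\xi)+m(\xi)+\sigma(\xi)Z\big)_+}{\delta(\xi)},\qquad Z\sim\mathcal N(0,1).
\]
The functions $m,\sigma,\delta$ solve a system in which $F$ enters only through the mean and the covariance of $(\Sigma_{12},\Sigma_{21})$ given the two traits. We then solve nonlinear kernel models with $N\asymp d^k$ species and $d$-dimensional traits (Theorem \ref{th:kernel}). For competition on a high-dimensional sphere with equal growth rates, we show that the surviving proportion oscillates with the number of species (Theorem \ref{th:osc}).

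\subsection*{Related work}
Universality results for AMP cover matrices with independent entries and various matrices with signed-permutation invariance or prescribed diagram asymptotics \cite{WZF,DLS,GJKP}. Quadratic features were treated recently in \cite{NLS}.

When $-\Sigma$ is a Gram matrix up to its diagonal, \eqref{eq:LCP} is a problem of support vector type \cite{HCMM}. It is then related to the universality theory of empirical risk minimization. That theory was developed for features whose relevant projections are asymptotically normal \cite{HL,MS}. Non-Gaussian corrections were identified in \cite{WHLFM} for the quadratic scaling, and are studied for other designs in \cite{YLTZ,ZLTZ}. In our setting there is in general no Gram structure and no function to minimize, and the variance and the self-regulation felt by a species depend on its trait.

\subsection*{The method}
We add one species to the community and compute the response, as in the cavity method and in the leave-one-out analysis of \cite{EK}. Such arguments normally need quadratic forms in the interaction vector of the newcomer to concentrate. Here they need not. The main new step, Lemma \ref{lem:dec}, shows that given the trait of the newcomer, these quadratic forms are asymptotically \emph{uncorrelated} with functions of its invasion rate. This is enough to run Stein's method, through a resampling identity in the spirit of \cite{Cha}, and to close the equations. Uniqueness of their solution follows from a sum-of-squares identity.

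\subsection*{Scope}
Our moment bounds exclude sparse matrices. Like \cite{AHMN}, we work in the range where the symmetric part of $I-\Sigma$ is positive definite. Our convergences hold in probability, whereas those of \cite{AHMN} are almost sure.

\subsection*{Outline of the article}
Section \ref{sec:main} contains the assumptions and the results. Theorem \ref{th:main} is proved in Section \ref{sec:proof}, and Theorems \ref{th:kernel} and \ref{th:osc} in Section \ref{sec:app}. Two norm estimates are deferred to the appendix.

\subsection*{Main notations}
We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm, and $\|\cdot\|_F$ the Hilbert-Schmidt norm. The symmetric part of $\Sigma$ is $\Sigma^s$. Constants $C$ do not depend on $N$.

For a random variable, $X=O(a_N)$ means that $X/a_N$ is bounded in \emph{every} $L^p$, $p<\infty$, and $X=o(a_N)$ means that it tends to $0$ in every $L^p$. The same notation is used for functions of one or two traits, and for vectors through their norm. Thus an $O(1)$ variable that tends to $0$ in probability is $o(1)$. The symbols $O_\PP$ and $o_\PP$ have their usual meaning.

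\section{Problem statement, assumptions, and main results}\label{sec:main}

\subsection{The model}
For each $N$, let $(E,\pi)$ be a standard probability space and let $\xi_0,\xi_1,\dots$ be i.i.d.\ with law $\pi$. Let $(\omega_{ij})_{i<j}$ be i.i.d.\ uniform variables independent of the traits. Define $\Sigma_{ij}$ and $r_i$ by \eqref{eq:model}, and set $\Sigma=(\Sigma_{ij})_{i,j\in[N]}$. Species $0$ plays the role of a newcomer, with interaction vector
\[
V_0=(\Sigma_{01},\dots,\Sigma_{0N},\Sigma_{10},\dots,\Sigma_{N0}).
\]
We denote by $\EE_j$ the expectation over the variables attached to species $j$ only.

\begin{assumption}[Diffuse interactions]\label{ass:mom}
For every $p\ge2$,
\[
\sup_N\Big\{\EE|r_1|^p+\EE\|\Sigma\|^p+\EE\sup_{\|u\|\le1}\EE_0\big|\sqrt N\ps{V_0,u}\big|^p\Big\}<\infty .
\]
\end{assumption}

\begin{assumption}[Stability]\label{ass:stab}
There is $\varepsilon\in(0,1)$ such that the event $\cE=\{\lambda_{\max}(\Sigma^s)\le1-\varepsilon\}$ has probability tending to one.
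\end{assumption}

On $\cE$, let $x^\star$ be the globally stable equilibrium of \eqref{eq:LV}. Elsewhere, set $x^\star=0$. Let $\mu^{x^\star}=N^{-1}\sum_i\delta_{x_i^\star}$.

\begin{remark}[Examples]\label{rem:ex}
The conditions on $\Sigma$ in Assumption \ref{ass:mom} are preserved by sums. By Rosenthal's inequality and the usual norm bounds, they hold for Wigner and elliptic matrices with bounded moments, including dense variance profiles and mean profiles of order $1/N$. They hold for the kernels of Section \ref{subsec:kernel}.

By Lemma \ref{lem:norm}-(i), they also hold for the non-reciprocal resource model $\Sigma_{ij}=-\ps{a(\xi_i),b(\xi_j)}/P$ with $P\asymp N$. Here $(a,b)$ may be any centered vector of $\RR^{2P}$ with norm at most $C\sqrt P$ whose one-dimensional marginals have uniformly bounded moments. Its coordinates may be dependent, and its norm need not concentrate.
\end{remark}

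\subsection{The general case}
Conditionally on $\xi_1=\xi$ and $\xi_2=\xi'$, set
\[
K(\xi,\xi')=\sqrt N\,\EE\,\Sigma_{12},\qquad s(\xi,\xi')=N\Var\Sigma_{12},\qquad \tilde s(\xi,\xi')=N\Cov(\Sigma_{12},\Sigma_{21}).
\]
Define an operator on $L^2(\pi)$ by $Tf(\xi)=\sqrt N\int K(\xi,\xi')f(\xi')\pi(d\xi')$. Given functions $\delta>0$, $\sigma\geq0$ and $m$ on $E$, take $(\xi,Z)$ with law $\pi\otimes\mathcal N(0,1)$ and put
\begin{gather*}
Y=r(\xi)+m(\xi)+\sigma(\xi)Z,\qquad X=Y_+/\delta(\xi),\\
\gamma(\xi)=\PP(Y>0\mid\xi),\qquad \chi=\gamma/\delta,\qquad \bar x(\xi)=\EE[X\mid\xi],\qquad q(\xi)=\EE[X^2\mid \xi].
\end{gather*}
Our system has a fourth unknown, a kernel $L$, which adds to $K$ the indirect effects transmitted by the survivors:
\begin{subequations}\label{sys}
\begin{align}
L(\cdot,\xi')&=K(\cdot,\xi')+T\big(\chi L(\cdot,\xi')\big),\label{sys-L}\\
\delta(\xi)&=1-\int\big(\tilde s(\xi,\xi')+K(\xi,\xi')L(\xi',\xi)\big)\chi(\xi')\,\pi(d\xi'),\label{sys-d}\\
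\sigma(\xi)^2&=\int\big(s(\xi,\xi')+L(\xi,\xi')^2\big)q(\xi')\,\pi(d\xi'),\label{sys-s}\\
m&=T\bar x.\label{sys-m}
\end{align}
\end{subequations}
The model need not have a limit, and the assumptions say little about very rare traits. We therefore solve \eqref{sys} up to vanishing errors. An \emph{asymptotic solution} is a sequence $(L,\delta,\sigma,m)$ of $O(1)$ functions, with $\delta$ bounded below by a positive constant, that satisfies the four equations up to $o(1)$ terms. In particular, exact solutions with these bounds qualify.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:mom} and \ref{ass:stab} hold.
\begin{enumerate}[label=(\roman*)]
\item System \eqref{sys} has an asymptotic solution. Any two asymptotic solutions satisfy $m_1-m_2=o(1)$ and $\sigma_1-\sigma_2=o(1)$, and their variables $X_1,X_2$ can be coupled, with the same $\xi$, so that $X_1-X_2=o(1)$.
\item Take any asymptotic solution. Let $g_N:E\times\RR\to\RR$ be measurable and $1$-Lipschitz in the second variable, with $|g_N(\cdot,0)|\le1$. Then
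\[
\frac1N\sum_{i\in[N]}g_N(\xi_i,x_i^\star)-\EE\, g_N(\xi,X)\xrightarrow[N\to\infty]{\PP}0 .
\]
The $2$-Wasserstein distance between $\mu^{x^\star}$ and the law of $X$ also tends to $0$ in probability.
\item Assume moreover that $\lim_{t\downarrow0}\limsup_N\PP(|Y|\le t)=0$, which holds if $\sigma$ is bounded below by a positive constant. Then, for any measurable sets $E_N'\subset E$,
\[
\frac1N\#\{i:\ \xi_i\in E'_N,\ x_i^\star>0\}-\int_{E'_N}\gamma\,d\pi\xrightarrow[N\to\infty]{\PP}0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a Wigner matrix with entries of variance $1/(\kappa^2N)$, we have $K=0$ and $s=\tilde s=\kappa^{-2}$. Then \eqref{sys} is the system of \cite[Theorem 1]{AHMN}, whose parameter $\delta$ is our $\kappa\delta$. The convergence of the proportion of survivors was raised as a question there. Part (iii) gives it for all non-degenerate models covered by our assumptions.
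\end{remark}

\subsection{Kernel matrices}\label{subsec:kernel}
Let $t_i$ be uniform on the unit sphere of $\RR^d$, or on the cube $\{\pm d^{-1/2}\}^d$. Let $\cH_l$ be the space of spherical harmonics of degree $l$ in the first case, and of homogeneous multilinear polynomials of degree $l$ in the second. Its dimension is $D_l\sim d^l/l!$. Write its reproducing kernel as $D_lQ_l(\ps{t,t'})$, so that $Q_l(1)=1$.

Fix $1\le k\le k'$, assume that $N/D_k\to c\in(0,\infty)$, and set
\begin{equation}\label{eq:kernel}
\Sigma_{ij}=\sum_{l=k}^{k'}\alpha_l\sqrt{D_l/N}\;Q_l(\ps{t_i,t_j})\qquad(i\ne j).
\end{equation}
The coefficients may depend on $N$. We assume that $\alpha_k\to\alpha$ and $\sum_{l>k}\alpha_l^2\to\beta^2$, with $\alpha^2+\beta^2>0$. The $r_i$ are independent of the $t_i$. They are i.i.d.\ copies of a variable $\bar r$ with finite moments and $\PP(\bar r>0)>0$.

\begin{theorem}\label{th:kernel}
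This model satisfies Assumption \ref{ass:mom}. If it satisfies Assumption \ref{ass:stab}, then the system
\begin{equation}\label{sys-k}
\begin{aligned}
\lambda&=\alpha\Big(1+\sqrt c\,\frac{\lambda\gamma}\delta\Big),&\qquad \delta&=1-(\alpha\lambda+\beta^2)\frac\gamma\delta,\\
\sigma^2&=\frac{\lambda^2+\beta^2}{\delta^2}\,\EE(\bar r+\sigma Z)_+^2,& \gamma&=\PP(\bar r+\sigma Z>0),
\end{aligned}
\end{equation}
with $Z$ independent of $\bar r$, has a unique solution with $\delta,\sigma>0$. In probability, $\mu^{x^\star}$ converges in $2$-Wasserstein distance to the law of $(\bar r+\sigma Z)_+/\delta$, and the proportion of survivors converges to $\gamma$.
\end{theorem}

\begin{remark}
For $\alpha=0$, \eqref{sys-k} is the GOE system of \cite{AHMN}. For $\beta=0$ and $\alpha=\sqrt c/(\kappa-1)$, it is their Wishart system, once the diagonal has been absorbed in the self-regulation. This parallels the known description of the spectrum of \eqref{eq:kernel} as a free convolution of a semicircle law and a Marchenko-Pastur law \cite{CS,LY}.

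On the cube, $\|\Sigma\|$ converges to the largest modulus in the support of this convolution \cite[Theorem 1.5]{KNH}. Assumption \ref{ass:stab} therefore holds whenever that number is less than one. On both spaces it holds if $k'=k$ and $-\sqrt c<\alpha<0$, since $Q_k$ is a positive semidefinite kernel.
\end{remark}

\subsection{Competition in a high-dimensional niche space}
Let the $t_i$ be uniform on the unit sphere of $\RR^d$, and consider
\begin{equation}\label{eq:comp}
\frac{dx_i}{dt}=x_i\Big(1-\sum_{j\in[N]}f(\ps{t_i,t_j})x_j\Big),\qquad f(u)=\sum_{l\ge0}a_lu^l,\quad a_l>0,\quad f(1)=1,
\end{equation}
where $f$ is fixed. The Gaussian kernel $\exp(-\|t-t'\|^2/2w^2)$, with $w$ fixed, has this form.

\begin{theorem}\label{th:osc}
Fix $k\ge1$. Let $d\to\infty$, $N/d^{k-1}\to\infty$ and $k!N/d^k\to c\in[0,\infty)$. With probability tending to one, \eqref{eq:comp} has a globally stable equilibrium. Its proportion of survivors converges in probability to a constant $\gamma_k(c)$.
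\begin{enumerate}[label=(\roman*)]
\item $\gamma_k(0)=1$.
\item For $c>0$, $\gamma_k(c)=\gamma\in(1/2,1)$, where $(\nu,\sigma,\gamma)$ is the unique solution with $0<\nu<1$ and $\sigma>0$ of
\begin{equation}\label{sys-c}
(1-\nu)(1-c\gamma\nu)=\frac{\nu}{a_k}\sum_{l>k}a_l,\qquad \sigma^2=c\nu^2\,\EE(1+\sigma Z)_+^2,\qquad\gamma=\PP(1+\sigma Z>0).
\end{equation}
\item If $\sum_{l>k}a_l/a_k\to0$ as $k\to\infty$, as for the Gaussian kernel, then $\gamma_k(2)\to1/2$.
\end{enumerate}
\end{theorem}

Thus a positive fraction of the species is excluded at each scale $N\asymp d^k$, while almost all of them coexist between two such scales. This is an ecological counterpart of the multiple descent of kernel ridge regression \cite{Mis}.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Outline of the proof}
After the preliminaries of Section \ref{subsec:prelim}, we proceed in four steps.

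\subsubsection*{Step 1} Section \ref{subsec:add} shows that the equilibrium responds linearly to the arrival of one species.
\subsubsection*{Step 2} Section \ref{subsec:dec} proves the decorrelation lemma. Section \ref{subsec:stein} deduces that the invasion rate is Gaussian given the trait.
\subsubsection*{Step 3} Section \ref{subsec:eq} shows that the parameters of this Gaussian law satisfy \eqref{sys}.
\subsubsection*{Step 4} Section \ref{subsec:uniq} proves uniqueness, and Section \ref{subsec:end} concludes.

\subsection{Preliminaries}\label{subsec:prelim}
To avoid ties in the LCP, we fix $\tau\in(0,1]$, attach an independent $\mathcal N(0,1)$ variable $\zeta_i$ to each species, and work with
\[
r_i=r(\xi_i)+\tau\zeta_i .
\]
We let $\tau\to0$ in Section \ref{subsec:end}.

A \emph{pool} is a finite set $I$ of species. It comes with a matrix $\Sigma^I$ and with the $\sigma$-field $\cF_I$ generated by the $\xi_i,\zeta_i,\omega_{il}$ for $i,l\in I$. For $j\notin I$, set $v_j=(\Sigma_{ji})_{i\in I}$, $w_j=(\Sigma_{ij})_{i\in I}$ and $V_j=(v_j,w_j)$. Vectors and matrices are padded with zeros when needed. A variable is \emph{free of $j$} if it involves none of the variables attached to $j$.

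\begin{lemma}\label{lem:basic}
Let $|I|\le3N$ and $j\notin I$. Let $B$ be a matrix free of $j$, with at most $CN$ rows.
\begin{enumerate}[label=(\roman*)]
\item $\|\Sigma^I\|$ and $\|V_j\|$ are $O(1)$. For every random variable $\Theta$, $\|\EE_j\Theta V_j\|\le O(N^{-1/2})(\EE_j\Theta^2)^{1/2}$.
\item If $\|B\|_F=O(a)$, then $BV_j=O(a/\sqrt N)$, and likewise with $o$. If $\|B\|=O(1)$, then $\|BV_j\|_\infty=o(1)$. If $B$ is square, $\|B\|=O(1)$ and $\rank B=o(N)$, then $V_j^\T BV_j=o(1)$.
\item $T$ and $T^*$ are bounded from $L^2(\pi)$ to each $L^p(\pi)$, uniformly in $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $I$ into boundedly many blocks of size at most $N/2$. Assumption \ref{ass:mom} then shows that $\|\Sigma^I\|$ and $M_p=\sup_{\|u\|\le1}(\EE_j|\sqrt N\ps{V_j,u}|^p)^{1/p}$ are $O(1)$. Minkowski's inequality gives $(\EE_j\|BV_j\|^p)^{1/p}\le M_p\|B\|_F/\sqrt N$. Together with the Cauchy-Schwarz inequality, this proves (i) and the first claim of (ii). For the second claim, apply this bound to each row and sum the $p$-th powers. For the third, use the singular value decomposition.

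Finally, $Tf(\xi_0)=\EE[\sum_{i\in[N]}\Sigma_{0i}f(\xi_i)\mid\xi_0]$. By Minkowski's inequality, its $L^p$ norm is at most $\EE[M_p(N^{-1}\sum_if(\xi_i)^2)^{1/2}]\le C\|f\|$. The same argument applies to $T^*$.
\end{proof}

Let $\Theta$ be $\cF_{[N]}$-measurable with values in a Hilbert space, and let $\Theta^{(j)}$ be free of $j$. The $j$-th martingale increment of $\Theta$ along $(\cF_{[j]})_j$ equals that of $\Theta-\Theta^{(j)}$. This gives the Efron-Stein inequality
\begin{equation}\label{eq:ES}
\EE\|\Theta-\EE\Theta\|^2\le\sum_{j\in[N]}\EE\|\Theta-\Theta^{(j)}\|^2 .
\end{equation}

Let $\Lambda(I)$ be the top eigenvalue of the symmetric part of $\Sigma^I$. Suppose that $\Lambda(I)\le1-\varepsilon/2$ and that $x$ solves the LCP of $I$. Since $\ps{z-z',z_+-z'_+}\ge\|z_+-z'_+\|^2$ for all $z,z'$, we have
\begin{equation}\label{eq:stab}
\|\tilde z_+-x\|\le\frac2\varepsilon\,\|\tilde z-r-\Sigma^I\tilde z_+\|\qquad\text{for all }\tilde z\in\RR^I .
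\end{equation}

Let $\theta$ be a nonincreasing Lipschitz function, equal to $1$ up to $1-\varepsilon$ and to $0$ from $1-3\varepsilon/4$ on. Let $S^I$ be the support of the LCP solution. Define $x^I$ as this solution and $G^I$ as $((\mathrm{Id}-\Sigma^I)_{S^IS^I})^{-1}$, both multiplied by $\theta(\Lambda(I))$ and set to $0$ when this factor vanishes. Then $\|G^I\|\le C$ and $\|x^I\|\le C\|r\|$. Put $z^I=r+\Sigma^Ix^I$.

We omit the superscript when $I=[N]$ and write $(j)$ for $[N]\setminus\{j\}$. Let $u$ be a top unit eigenvector of $\Sigma^s$. As the diagonal is zero, testing with $u-u_je_j$ gives $\Lambda\ge\Lambda^{(j)}\ge(1-2u_j^2)\Lambda$. Hence
\begin{equation}\label{eq:cut}
\sum_j|\theta(\Lambda^{(j)})-\theta(\Lambda)|\le C\|\Sigma\|1_{\cE^c}=o(1).
\end{equation}

For $j\notin I$, the invasion rate and the effective self-regulation of $j$ are
\[
y(j;I)=r_j+\ps{v_j,x^I},\qquad \delta(j;I)=\max\big(\varepsilon,\,1-v_j^\T G^Iw_j\big).
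\]
Both are $O(1)$. We write $y_j$ and $\delta_j$ when $I=[N]\setminus\{j\}$, including for $j=0$.

\subsection{Adding one species}\label{subsec:add}
Let $A$ be the matrix with columns $a_j=x-x^{(j)}$, and let $u_j=e_j+G^{(j)}w_j$. The next lemma holds, with the same proof, for pools of size $N-1$ or $N-2$.

\begin{lemma}\label{lem:add}
For $j\in[N]$,
\begin{gather}
x_j=(y_j)_+/\delta_j+o(1),\qquad G_{jj}=1_{y_j>0}/\delta_j+o(1),\label{eq:xj}\\
Ge_j=G_{jj}u_j+o(1),\qquad G^\T e_j=G_{jj}\big(e_j+G^{(j)\T}v_j\big)+o(1),\label{eq:Gj}\\
\rank(G-G^{(j)})=o(N).\label{eq:rank}
\end{gather}
Moreover, $\|A\|_F=O(\sqrt N)$ and $\sum_j\|a_j-x_ju_j\|^2=o(N)$.
\end{lemma}

\begin{proof}
First consider the solutions without the factor $\theta$, on the event $\theta(\Lambda)>0$. Applying \eqref{eq:stab} to the vector $z^{(j)}$ completed by $\min(y_j,0)$ shows that they differ by at most $C|y_j|$. Restoring $\theta$ and using \eqref{eq:cut}, we get $x_j=O(1)$, $a_j1_\cE=O(1)$ and $\|A\|_F=O(\sqrt N)$. By exchangeability, it now suffices to prove convergence in probability on $\cE$ for a single $j$.

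On $\cE$, the vector $(x_i)_{i\ne j}$ solves the LCP of $[N]\setminus\{j\}$ with growth rates $r+x_jw_j$. Thus $|z_j-y_j|\le O(1)(z_j)_+$ by \eqref{eq:stab}. Also, $y_j\le0$ implies $x=x^{(j)}$. Therefore
\begin{equation}\label{eq:sign}
z_j>0\iff y_j>0,\qquad |y_j|\le O(1)|z_j| .
\end{equation}
The density of $y_j$ is at most $1/\tau$, so $\lim_{t\downarrow0}\limsup_N\PP(|z_j|\le t)=0$. The same holds in the pool $[N]\setminus\{j\}$.

Set $M=\mathrm{Id}-\Sigma$ and $b=(\mathrm{Id}+\Sigma^{(j)}G^{(j)})w_j$. Write $b_J$ for the restriction of $b$ to a set $J$. Then
\begin{equation}\label{eq:Mu}
G^{(j)}w_j=b_{S^{(j)}},\qquad Mu_j=(1-v_j^\T G^{(j)}w_j)e_j-(b-b_{S^{(j)}}).
\end{equation}
In particular, $1-v_j^\T G^{(j)}w_j=\ps{u_j,Mu_j}\ge\varepsilon$, so this number is $\delta_j$. Consider the candidate $\tilde x=x^{(j)}+\tilde x_ju_j$ with $\tilde x_j=(y_j)_+/\delta_j$, and let $\tilde z=r+\Sigma\tilde x$. Then $(\tilde z_j)_+=\tilde x_j$, and for $i\ne j$,
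\[
\tilde z_i=z_i^{(j)}+\tilde x_jb_i,\qquad \tilde x_i=1_{i\in S^{(j)}}\tilde z_i .
\]

Let $D$ be the set of $i\ne j$ for which $z_i^{(j)},z_i,\tilde z_i$ are neither all positive nor all nonpositive. Off $j$, these three vectors differ by $O(1)$ in norm. Hence, apart from $O(t^{-2})$ indices, $D$ is contained in $D_t=\{i\neq j:|z_i^{(j)}|\le t\}$. This set is free of $j$, so the proof of Lemma \ref{lem:basic} gives $\EE\|b_{D_t}\|^2\le C(\EE|D_t|/N)^{1/2}$. Moreover, $\|b\|_\infty=o(1)$. Letting $N\to\infty$ and then $t\to0$, we obtain
\[
|D|=o_\PP(N),\qquad \|b_D\|=o_\PP(1).
\]

Since $\|\tilde x-\tilde z_+\|\le\tilde x_j\|b_D\|$, inequality \eqref{eq:stab} yields $x-\tilde x=o_\PP(1)$. This proves the statements on $x_j$ and $a_j$. Adding or removing one index changes a padded inverse by a matrix of rank one, which gives \eqref{eq:rank}.

If $y_j\le0$, the $j$-th row and column of $G$ vanish. Otherwise, $GM(u_j)_S=(u_j)_S$ and \eqref{eq:Mu} give $\|u_j-\delta_jGe_j\|\le O(1)\|b_D\|$. The row is handled in the same way, with $(\mathrm{Id}+\Sigma^{(j)\T}G^{(j)\T})v_j$ in place of $b$.
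\end{proof}

The lemma gives $\|A-G\diag((y_j)_+)\|_F=o(\sqrt N)$. Setting $A_\ell=G\diag((y_j)_+\wedge\ell)$, we deduce that for every $p$,
\begin{equation}\label{eq:A}
\|A\|=o(\sqrt N),\qquad\|A_\ell\|\le C\ell,\qquad\lim_{\ell\to\infty}\limsup_N\EE\big(\|A-A_\ell\|_F/\sqrt N\big)^p=0 .
\end{equation}
From now on,
\[
H=\ps{v_0,x},\qquad \Delta_j=\ps{v_0,a_j}.
\]
Note that $H-\Delta_j$ is free of $j$, that $\sum_j\Delta_j^2=O(1)$, and hence that $\EE\Delta_j^2\le C/N$.

\subsection{Decorrelation}\label{subsec:dec}
A \emph{statistic} $W(j;I)$ is a function of $(\xi_j,\zeta_j,y(j;I),\delta(j;I))$. We write $W=W(0;[N])$. It is \emph{stable} if its values at $j=0$ for the pools $[N]$, $[N]\setminus\{1\}$ and $[N]\setminus\{1,2\}$ are $O(1)$ and differ by $o(1)$. It is \emph{admissible} if, in addition,
\[
\sup_{|f|\le1}\Var\big(\EE_0f(\xi_0)W\big)\to0 .
\]
Admissible statistics form a vector space. By truncation, this space is preserved under multiplication by $O(1)$ functions of $\xi_0$. For a stable $W$,
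\begin{equation}\label{eq:var}
\Var(\EE_0W)=\Var\Big(\frac1N\sum_{j\in[N]}W(j;[N]\setminus\{j\})\Big)+o(1),
\end{equation}
because both sides equal $\Cov(W(1;I),W(2;I))+o(1)$ with $I=[N]\setminus\{1,2\}$.

\begin{lemma}\label{lem:adm}
Let $\varphi$ be uniformly Lipschitz in its last variable, with $\varphi(\xi_0,\zeta_0,0)=O(1)$. Then $\varphi(\xi_0,\zeta_0,H)$ is admissible. So are $(y_0)_+^2$, $1_{y_0>0}$ and $(y_0)_+/\delta_0$.
\end{lemma}

\begin{proof}
The statistic $y_0$ is stable since $\EE\Delta_1^2\to0$. The statistic $\delta_0$ is stable by \eqref{eq:rank} and Lemma \ref{lem:basic}. As $y_0$ has a bounded density, all the listed statistics are stable.

Suppose first that $\varphi$ has a bounded Lipschitz derivative $\varphi'$ in its last variable. Let $g=\EE_0[f(\xi_0)\varphi'v_0]$, so that $g=O(N^{-1/2})$. By \eqref{eq:ES}, Taylor's formula and \eqref{eq:A},
\[
\Var(\EE_0f\varphi)\le2\,\EE\|A^\T g\|^2+C\,\EE\sum_j(\EE_0\Delta_j^2)^2\le\EE\big[O(N^{-1})\|A\|^2+O(N^{-2})\|A\|^2\|A\|_F^2\big]\to0 .
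\]
Approximation in $L^2$ covers Lipschitz $\varphi$, as well as $(y_0)_+^2$ and $1_{y_0>0}$. For the last statistic, \eqref{eq:var} and \eqref{eq:xj} reduce the claim to the variance of $N^{-1}\sum_jf(\xi_j)x_j$. By \eqref{eq:ES}, this variance is at most $\EE\|A\|^2/N\to0$.
\end{proof}

\begin{lemma}[Decorrelation]\label{lem:dec}
Let $W$ be admissible and let $V_0$ refer to the pool $[3N]$. Let $B$ be free of $0$, with $\|B\|_F/\sqrt N$ bounded in $L^{3/2}$. Then
\[
\EE\big[(W-\EE[W\mid\xi_0])\,V_0^\T BV_0\big]\to0 .
\]
\end{lemma}

\begin{proof}
Let $e=W-\EE[W\mid\xi_0]$ and $\mathcal M=N\,\EE_0[e\,uu'^\T]$, where $u,u'\in\{v_0,w_0\}$. By H\"older's inequality, it suffices to show that $\|\mathcal M\|_F=o(\sqrt N)$. Since $\|\mathcal M\|\le M_4^2(\EE_0e^2)^{1/2}=O(1)$, it is enough to prove
\begin{equation}\label{eq:entries}
\EE\mathcal M_{ll}^2\to0,\qquad N\,\EE\mathcal M_{il}^2\to0\quad(i\neq l).
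\end{equation}
Let $e^{(l)}$ and $e^{(il)}$ be obtained from $e$ by removing $l$, respectively $i$ and $l$, from the pool in $W$. Removing an index larger than $N$ has no effect.

\emph{Removing $i$ and $l$.} Let $\Theta=e-e^{(l)}$, which is $o(1)$. Lemma \ref{lem:basic}-(i) gives
\[
\sum_{i'}(\EE_0\Theta u_{i'}u'_l)^2\le O(N^{-1})\,\EE_0(\Theta u'_l)^2=o(N^{-2}).
\]
At least $N-1$ of these terms have the same law as the term $i'=i$. Hence $N^3\EE(\EE_0\Theta u_iu'_l)^2\to0$.

Next, let $\Theta=e^{(l)}-e^{(il)}$, which vanishes unless $i\le N$. It is free of $l$. So $\EE_0\Theta u_iu'_l$ has the same law as $\EE_0\Theta u_iu'_{l'}$ for each $l'>N$, and summing over $l'$ gives the same conclusion. We may thus replace $e$ by $e^{(il)}$ in the off-diagonal part of \eqref{eq:entries}. On the diagonal, H\"older's inequality lets us replace $e$ by $e^{(l)}$.

\emph{The remaining term.} Average the modified $e$ over $\zeta_0$ and the $\omega_{0j}$, and call the result $\bar e(\xi_0)$. The random function $\bar e$ is independent of $(\xi_i,\xi_l)$. Let $\Omega(\xi,\xi')=\EE\,\bar e(\xi)\bar e(\xi')$. Then $\|\Omega\|^2=\EE\ps{\bar e,\bar e'}^2$ in $L^2(\pi\otimes\pi)$, where $\bar e'$ is an independent copy. Admissibility gives $\sup_{|f|\le1}\EE\ps{\bar e,f}^2\to0$. Truncating $\bar e'$, which has bounded moments, we obtain $\|\Omega\|\to0$.

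The modified diagonal entry is $\ps{\bar e,g}$ with $g(\xi)=N\EE[u_lu'_l\mid\xi_0=\xi,\xi_l]$. Its second moment is at most $\|\Omega\|\,\EE\|g\|^2\to0$.

The modified off-diagonal entry is $\int\bar e(\xi)K_1(\xi,\xi_i)K_2(\xi,\xi_l)\pi(d\xi)$, where each $K_n$ is $K$ or its transpose. Its second moment equals
\[
\iint\Omega\,\kappa_1\kappa_2\,d\pi\,d\pi,\qquad \kappa_n(\xi,\xi')=\ps{K_n(\xi,\cdot),K_n(\xi',\cdot)} .
\]
For two species $a,b$ outside $[N]$, $\kappa_n(\xi_a,\xi_b)$ is the conditional expectation of $\ps{v_a,v_b}$ or of $\ps{w_a,w_b}$, computed in the pool $[N]$. It is $O(N^{-1/2})$ by Lemma \ref{lem:basic}-(ii). The second moment is thus at most $C\|\Omega\|/N$, which proves \eqref{eq:entries}.
\end{proof}

Define $\delta(\xi_0)=\EE[\delta_0\mid\xi_0]\ge\varepsilon$. We saw that the maximum defining $\delta_1$ is inactive on $\cE$. By \eqref{eq:rank} and relabelling, $\delta_0=1-v_0^\T Gw_0+o(1)$. Apply Lemma \ref{lem:dec} to $W=(y_0)_+-\delta(\xi_0)(y_0)_+/\delta_0$:
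\begin{equation}\label{eq:trick}
\EE\Big[\frac{(y_0)_+}{\delta_0}\big(\delta_0-\delta(\xi_0)\big)^2\Big]=\EE\big[W(\delta_0-\delta(\xi_0))\big]=\EE\big[(W-\EE[W\mid\xi_0])\,\delta_0\big]\to0 .
\end{equation}
Since $y_0$ has a bounded density, $(\delta_0-\delta(\xi_0))1_{y_0>0}=o(1)$. By stability and relabelling, \eqref{eq:xj} becomes
\begin{equation}\label{eq:x1}
x_1=(y_1)_+/\delta(\xi_1)+o(1),\qquad G_{11}=1_{y_1>0}/\delta(\xi_1)+o(1).
\end{equation}

\subsection{The invasion rate is Gaussian}\label{subsec:stein}
Define $\cK:\RR^N\to L^2(\pi)$ by $\cK u=N^{-1/2}\sum_iu_iK(\cdot,\xi_i)$. Then $(\cK u)(\xi_0)$ is the average of $\ps{v_0,u}$ over the $\omega_{0i}$, so $\|\cK\|=O(N^{-1/2})$. Put
\[
h=\cK x,\qquad m=\EE h,\qquad \sigma(\xi_0)^2=\Var(H\mid\xi_0)+\tau^2 .
\]
Note that $m(\xi_0)=\EE[H\mid\xi_0]$. In this section and the next, $Y,X,\chi,\bar x,q$ refer to these functions $\delta,\sigma,m$.

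\begin{lemma}\label{lem:stein}
Let $H'$ be either $H$ or $(T^*Qh)(\xi_0)$, where $Q$ is a deterministic operator with $\|Q\|\le C$. Suppose that $\varphi(\cdot,0)=O(1)$ and that the derivative $\varphi'(\xi,\cdot)$ is uniformly bounded and Lipschitz. Then
\[
\EE\big[(H'-\EE[H'\mid\xi_0])\,\varphi(\xi_0,H)\big]=\EE\big[\Cov(H',H\mid\xi_0)\,\varphi'(\xi_0,H)\big]+o(1).
\]
\end{lemma}

\begin{proof}
Let $d_j$ be the martingale increments of $H'$ along $\mathcal G_j=\cF_{\{0,\dots,j\}}$. Then $\EE\sum_jd_j^2\le C$ and $\EE_jd_j=0$. Since $H-\Delta_j$ is free of $j$, the left side equals
\[
\sum_j\EE\,d_j\big(\varphi(\xi_0,H)-\varphi(\xi_0,H-\Delta_j)\big).
\]
By \eqref{eq:A} and Lemma \ref{lem:basic}, $\max_j|\Delta_j|=\|A^\T v_0\|_\infty=o(1)$. The left side is therefore $\EE[W\sum_jd_j\Delta_j]+o(1)$, with $W=\varphi'(\xi_0,H)$. With $\bar W=\EE[W\mid\xi_0]$, the same argument gives the exact identity $\EE[\bar W\sum_jd_j\Delta_j]=\EE[\bar W\Cov(H',H\mid\xi_0)]$. By \eqref{eq:A} and the Cauchy-Schwarz inequality, it remains to show that, for fixed $\ell$,
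\begin{equation}\label{eq:toshow}
\EE\Big[(W-\bar W)\sum_jd_j\ps{v_0,A_\ell e_j}\Big]\to0 .
\end{equation}

We claim that $d_j=\EE[\ps{V_0,b_j}\mid\mathcal G_N]$, where $V_0$ refers to $[3N]$, $b_j$ is free of $0$, and $\EE\|b_j\|^2\le C$. Consider the pools $I_j=[j]\cup\{N+j+1,\dots,2N\}$. The variable $\EE[H'\mid\mathcal G_j]$ is the expectation, given $\mathcal G_N$, of $H'$ computed in the pool $I_j$. Also, $I_j$ and $I_{j-1}$ share $N-1$ species.

If $H'=H$, place $x^{I_j}-x^{I_{j-1}}$ in the coordinates of $v_0$. Then $\EE\|b_j\|^2\le4\EE\|a_1\|^2\le C$. In the other case, place the values of $Q(h^{I_j}-h^{I_{j-1}})$ at $\xi_{2N+1},\dots,\xi_{3N}$ in the corresponding coordinates of $w_0$. Then $\EE\|b_j\|^2\le CN\EE\|\cK a_1\|^2=C\EE\|\cK A\|_F^2\le C$. This proves the claim.

The sum in \eqref{eq:toshow} can now be replaced by a quadratic form in $V_0$. Its matrix $B=[b_1\cdots b_N]A_\ell^\T$ satisfies $\EE\|B\|_F^2\le C\ell^2N$. Lemmas \ref{lem:adm} and \ref{lem:dec} conclude the proof.
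\end{proof}

Let $g(\xi,\cdot)$ be $1$-Lipschitz, with $g(\cdot,0)=O(1)$, and write $\varsigma^2=\sigma^2-\tau^2$. Where $\varsigma>t$, Stein's equation
\[
\varsigma^2\varphi'(y)-(y-m)\varphi(y)=g(y)-\EE g(m+\varsigma Z)
\]
has a solution with $|\varphi|\le2$, $|\varphi'|\le1/t$ and $|\varphi''|\le2/t^2$ \cite[Lemma 2.4]{CGS}. Elsewhere, take $\varphi=0$. Lemma \ref{lem:stein} with $H'=H$ shows that $\EE g(\xi_0,H)$ and $\EE g(\xi,m+\varsigma Z)$ differ by at most $2t+o(1)$.

Let $t\to0$, add $r(\xi_0)+\tau\zeta_0$, and use \eqref{eq:var} and Lemma \ref{lem:adm}. We obtain
\begin{equation}\label{eq:emp}
\sup_g\ \EE\Big|\frac1N\sum_{j\in[N]}g(\xi_j,y_j)-\EE g(\xi,Y)\Big|\to0,
\end{equation}
where $g$ ranges over the test functions of Theorem \ref{th:main}. These may depend on $\xi$ in any measurable way. Hence \eqref{eq:x1} and approximation by Lipschitz functions give
\begin{equation}\label{eq:cond}
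\EE[x_1\mid\xi_1]=\bar x(\xi_1)+o(1),\quad\EE[x_1^2\mid\xi_1]=q(\xi_1)+o(1),\quad\EE[G_{11}\mid\xi_1]=\chi(\xi_1)+o(1).
\end{equation}

\subsection{Derivation of system \eqref{sys}}\label{subsec:eq}
The function $m$ is the image under $T$ of $\EE[x_1\mid\xi_1=\cdot]$. This gives \eqref{sys-m} up to $o(1)$.

For distinct species $a,b$ outside $[N]$, define
\[
L(\xi_a,\xi_b)=\sqrt N\,\EE[\Sigma_{ab}+v_a^\T Gw_b\mid\xi_a,\xi_b].
\]
This kernel is $O(1)$. Let $T_L$ be the operator built from $L$ as $T$ is from $K$. Lemma \ref{lem:basic}-(i), applied to $a$ and $b$, gives $\|T_L\|\le C$. Set
\[
\Sigma^e_{a1}=\Sigma_{a1}+v_a^\T G^{(1)}w_1,\qquad\Sigma^e_{1a}=\Sigma_{1a}+v_1^\T G^{(1)}w_a .
\]
By \eqref{eq:rank}, the means of $\sqrt N\Sigma^e_{a1}$ and $\sqrt N\Sigma^e_{1a}$ given the two traits are $L(\xi_a,\xi_1)+o(1)$ and $L(\xi_1,\xi_a)+o(1)$. By \eqref{eq:Gj},
\begin{equation}\label{eq:eff}
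v_a^\T Ge_1=G_{11}\Sigma^e_{a1}+o(N^{-1/2}),\qquad e_1^\T Gw_a=G_{11}\Sigma^e_{1a}+o(N^{-1/2}).
\end{equation}

Let $\beta_a$ be a sum of terms of the three types
\[
f(\xi_a)\Sigma_{a1},\qquad N^{-1/2}[TB(\xi_a,\cdot)](\xi_1),\qquad N^{-1/2}[T^*B(\xi_a,\cdot)](\xi_1),
\]
where $|f|\le1$ and $B$ is bounded in $L^2(\pi\otimes\pi)$. We claim that, for $\Sigma^e\in\{\Sigma^e_{a1},\Sigma^e_{1a}\}$,
\begin{equation}\label{eq:rule}
N\EE\big[(G_{11}-\chi(\xi_1))\beta_a\Sigma^e\big]\to0,\qquad N\EE\big[(x_1^2-q(\xi_1))\beta_a\Sigma^e\big]\to0 .
\end{equation}
To see this, replace the factor $N$ by a sum over $a$ in a set $J$ of $N$ new species. With a second such set $J'$, the last two types are conditional expectations of $\sum_{l\in J'}N^{-1/2}B(\xi_a,\xi_l)\Sigma_{1l}$ and of the same sum with $\Sigma_{l1}$. The vector $(\Sigma^e)_{a\in J}$ is the image of $V_1$ under a matrix free of $1$ with norm $O(1)$. Thus $\sum_{a\in J}\beta_a\Sigma^e$ may be replaced by a quadratic form in $V_1$ to which Lemma \ref{lem:dec} applies, after relabelling. The claim follows from \eqref{eq:x1}, \eqref{eq:cond} and Lemma \ref{lem:adm}.

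\subsubsection*{Equation \eqref{sys-L}}
Let $B$ be a kernel of norm at most one. Expand $v_a^\T Gw_b$ over its first index, use exchangeability, and integrate over species $a$. With $\beta_b=N^{-1/2}[T^*B(\cdot,\xi_b)](\xi_1)$, this gives
\[
\ps{B,L-K}=N^{3/2}\EE\big[B(\xi_a,\xi_b)\Sigma_{a1}\,e_1^\T Gw_b\big]=N\EE\big[\beta_b\,e_1^\T Gw_b\big].
\]
By \eqref{eq:eff} and \eqref{eq:rule}, the right side is $\ps{B,T\chi L}+o(1)$, where $T\chi$ acts on the first variable. Since the sequence $B$ is arbitrary, \eqref{sys-L} follows. Expanding over the last index instead gives
\begin{equation}\label{eq:right}
\|T_L-T-T_L\chi T\|_F=o(\sqrt N).
\end{equation}

\subsubsection*{Equation \eqref{sys-d}}
For $|f|\le1$, the same expansion gives
\[
\int f(1-\delta)\,d\pi=N\EE\big[f(\xi_a)\Sigma_{a1}\,e_1^\T Gw_a\big]+o(1)=N\EE\big[f(\xi_a)\chi(\xi_1)\Sigma_{a1}\Sigma^e_{1a}\big]+o(1).
\]
The difference $\Sigma^e_{1a}-\Sigma_{1a}$ does not involve $\omega_{1a}$. So the mean of $N\Sigma_{a1}\Sigma^e_{1a}$ given the two traits is $\tilde s(\xi_a,\xi_1)+K(\xi_a,\xi_1)L(\xi_1,\xi_a)+o(1)$. This is \eqref{sys-d}.

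\subsubsection*{Equation \eqref{sys-s}}
Let $|f|\le1$ and $h^\circ=h-m$. Let $Q=f(\mathrm{Id}+T_L\chi)$, where functions act by multiplication. Consider
\[
H^\sharp=f(\xi_0)H+(fT_L\chi h)(\xi_0)=\sum_jx_j\beta_{0j},\qquad \beta_{0j}=f(\xi_0)\Sigma_{0j}+N^{-1/2}[T^*B(\xi_0,\cdot)](\xi_j),
\]
with $B(\xi,\xi')=f(\xi)L(\xi,\xi')\chi(\xi')$. We compute $\EE[H^\sharp(H-m(\xi_0))]$ from each of the two expressions:
\begin{equation}\label{eq:two}
\int f(\sigma^2-\tau^2)\,d\pi+\EE\ps{h^\circ,fT_L\chi h^\circ}=N\EE\big[x_1\beta_{01}(H-\Delta_1-m(\xi_0))\big]+N\EE[x_1\beta_{01}\Delta_1].
\end{equation}

Integrating over species $0$, the first term on the right equals $\EE[x_1\,(T^*Q^*(h^{(1)}-m))(\xi_1)]$. Insert \eqref{eq:x1}, relabel $1$ as $0$, and restore the full pool at a cost $o(1)$. Then apply Lemma \ref{lem:stein} with $\varphi(\xi,y)=\EE(r(\xi)+\tau\zeta_0+y)_+/\delta(\xi)$. As $\EE[\varphi'(\xi_0,H)\mid\xi_0]=\chi(\xi_0)+o(1)$, this term equals $\EE\ps{h^\circ,QT\chi h^\circ}+o(1)$.

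It cancels the second term on the left of \eqref{eq:two}. Indeed, $R=(QT-fT_L)\chi$ satisfies $\|R\|\le C$, and $\|R\|_F=o(\sqrt N)$ by \eqref{eq:right}. By \eqref{eq:ES},
\[
\EE\|Rh^\circ\|^2\le\EE\|R\cK A\|_F^2\le\EE\Big[\|\cK\|^2\big(C\ell\|R\|_F+C\|A-A_\ell\|_F\big)^2\Big].
\]
This tends to $0$ as $N\to\infty$ and then $\ell\to\infty$.

For the last term of \eqref{eq:two}, Lemmas \ref{lem:basic} and \ref{lem:add} give $N\EE(\Delta_1-x_1\Sigma^e_{01})^2\to0$. By \eqref{eq:rule}, this term is $N\EE[q(\xi_1)\beta_{01}\Sigma^e_{01}]+o(1)$. By \eqref{eq:right},
\[
\sqrt N\beta_{01}=f(\xi_0)\big(\sqrt N\Sigma_{01}-K(\xi_0,\xi_1)+L(\xi_0,\xi_1)\big)+o(1).
\]
The term is therefore $\iint f(\xi)(s+L^2)(\xi,\xi')q(\xi')\,\pi(d\xi)\pi(d\xi')+o(1)$. We have proved \eqref{sys-s} up to $o(1)$, with $\sigma^2-\tau^2$ on its left side.

\subsection{Uniqueness of the solution}\label{subsec:uniq}
We first turn Assumption \ref{ass:stab} into a deterministic statement. Let $K_0$, $s_0$ and $T_0=(T+T^*)/2$ be the mean kernel, the variance and the operator of the array $\Sigma^s$.

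\begin{lemma}\label{lem:lin}
There are $O(1)$ functions $\rho\ge\varepsilon/2$ and $L_0$ such that, up to $o(1)$,
\[
L_0=K_0+T_0\rho^{-1}L_0,\qquad \rho(\xi')=1-\frac\varepsilon2-\int\frac{(s_0+K_0L_0)(\xi,\xi')}{\rho(\xi)}\,\pi(d\xi).
\]
Moreover, the operator $P=\rho-T_0$ satisfies $P\ge\varepsilon/4$ for large $N$.
\end{lemma}

\begin{proof}
We work with the array $\Sigma^s$, which satisfies Assumption \ref{ass:mom}. Redefine
\[
G=\theta(\Lambda)(1-\varepsilon/2-\Sigma^s)^{-1},\qquad \delta_j=\max(\varepsilon/2,\,1-\varepsilon/2-v_j^\T G^{(j)}v_j),
\]
and let $\rho(\xi_0)=\EE[\delta_0\mid\xi_0]$. On $\cE$, Schur's formula gives $G_{jj}=1/\delta_j$, shows that $G-G^{(j)}$ has rank one, and gives \eqref{eq:Gj} without error terms.

In general, the trace norm of $G-G^{(j)}$ is at most $C+CN|\theta(\Lambda^{(j)})-\theta(\Lambda)|$. By \eqref{eq:ES} and \eqref{eq:cut}, the variance of $N^{-1}\sum_jf(\xi_j)G_{jj}$ tends to $0$ for $|f|\le1$. Hence $1/\delta_0$ is admissible. As in \eqref{eq:trick}, Lemma \ref{lem:dec} with $W=1-\rho(\xi_0)/\delta_0$ gives $G_{11}=1/\rho(\xi_1)+o(1)$. The derivations of \eqref{sys-L} and \eqref{sys-d} used only these facts, and they give the two equations.

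Suppose that $P$ has spectrum below $\varepsilon/4$ along a subsequence. As $T_0$ is compact and $\rho\geq\varepsilon/2$, there is an eigenvalue $\mu\in[-C,\varepsilon/4)$, with a unit eigenfunction $g$. By Lemma \ref{lem:basic}-(iii), $g=T_0g/(\rho-\mu)$ is $O(1)$. Let $\mathbf g=(g(\xi_i))_{i\in[N]}$ and $u(\xi_1)=\EE[(G\mathbf g)_1\mid\xi_1]$. Schur's formula shows that $(G\mathbf g)_1=O(1)$ and that, on $\cE$,
\[
(G\mathbf g)_1=G_{11}\big(g(\xi_1)+\ps{v_1,G^{(1)}\mathbf g}\big),\qquad (G\mathbf g)_2-(G^{(1)}\mathbf g)_2=(G\mathbf g)_1(G^{(1)}v_1)_2=o(1).
\]
Taking conditional expectations yields $Pu=g+o(1)$, so $\mu\ps{g,u}\to1$. But $\ps{g,u}=N^{-1}\EE\ps{\mathbf g,G\mathbf g}$ lies in $[0,2/\varepsilon+o(1)]$. This contradicts $\mu<\varepsilon/4$.
\end{proof}

Now take two asymptotic solutions, indexed by $a,b\in\{1,2\}$, and set $\Gamma_{ab}=s+L_aL_b$.

\subsubsection*{A coupling}
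Given $\xi$, let $(U_1,U_2)$ be centered Gaussian with covariance $(c_{ab}(\xi))$, where $c_{aa}=\sigma_a^2$. Let $X_a=(r+m_a+U_a)_+/\delta_a$ and $q_{ab}(\xi)=\EE[X_aX_b\mid\xi]$. We choose $c_{12}$ so that
\begin{equation}\label{eq:coupling}
c_{ab}(\xi)=\int\Gamma_{ab}(\xi,\xi')q_{ab}(\xi')\,\pi(d\xi')+o(1).
\end{equation}
For $a=b$, this is \eqref{sys-s}. For $a\neq b$, map $c_{12}$ to the integral, truncated to $[-\sigma_1\sigma_2,\sigma_1\sigma_2]$. This is a continuous self-map of the closed convex set $\{|c_{12}|\le\sigma_1\sigma_2\}$ of $L^2(\pi)$. It is compact because $\Gamma_{12}$ is square integrable. Schauder's theorem provides a fixed point. By the Cauchy-Schwarz inequality and \eqref{sys-s}, the truncation costs only $o(1)$.

\subsubsection*{An inequality}
Let $\epsilon_{ab}=(-1)^{a+b}$. The variable $\delta_aX_a-r-m_a-U_a$ is nonnegative and vanishes when $X_a>0$. Therefore
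\[
\sum_{a,b}\epsilon_{ab}\,\EE\,X_a(\delta_bX_b-m_b-U_b)\le0 .
\]
Gaussian integration by parts gives $\EE[X_aU_b\mid\xi]=\chi_ac_{ab}$. So, given $\xi$, the projection of $X_a$ on the span of $U_1,U_2$ is $\chi_aU_a$. By $P\ge0$ and Bessel's inequality,
\[
\ps{\bar x_1-\bar x_2,T(\bar x_1-\bar x_2)}\le\int\rho\,(\bar x_1-\bar x_2)^2d\pi\le\sum_{a,b}\epsilon_{ab}\int\rho\,(q_{ab}-\chi_a\chi_bc_{ab})\,d\pi .
\]
Combine the last two displays with \eqref{sys-m} and \eqref{eq:coupling}. This gives $\sum_{a,b}\epsilon_{ab}\int q_{ab}\,\Xi_{ab}\,d\pi\le o(1)$, where
\[
\Xi_{ab}(\xi')=\frac{\delta_a(\xi')+\delta_b(\xi')}2-\rho(\xi')+\int\Big(\rho\chi_a\chi_b-\frac{\chi_a+\chi_b}2\Big)(\xi)\,\Gamma_{ab}(\xi,\xi')\,\pi(d\xi).
\]

\subsubsection*{Completing the square}
Fix $\xi'$ and regard all kernels as functions of their first variable. Put $u_a=\chi_aL_a$ and $u_0=L_0/\rho$. Up to $o(1)$, we have $L_a=K+Tu_a$ and $Pu_0=K_0$. Substitute the equations for $\delta_a$, $\delta_b$ and $\rho$ into $\Xi_{ab}$. The terms that involve the mean kernels are
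\[
\ps{K_0,u_0}-\tfrac12\ps{u_a+u_b,K(\xi',\cdot)}+\ps{u_a,\rho u_b}-\tfrac12\ps{u_a,L_b}-\tfrac12\ps{u_b,L_a}.
\]
Up to $o(1)$, they add up to $\ps{K_0,u_0}-\ps{u_a+u_b,K_0}+\ps{u_a,Pu_b}$. Hence
\[
\Xi_{ab}=\frac\varepsilon2+\ps{u_a-u_0,P(u_b-u_0)}+\int\Big(\rho\chi_a\chi_bs-\frac{\chi_a+\chi_b}2(s+\tilde s)+\frac{s_0}\rho\Big)d\pi+o(1).
\]
The last integrand is a positive semidefinite $2\times2$ matrix. Indeed, it is the covariance of the two variables $\sqrt{N\rho(\xi)}\,(\chi_a(\xi)\Sigma_{12}-\Sigma^s_{12}/\rho(\xi))$ given $\xi_1=\xi$, $\xi_2=\xi'$. Taking for $\xi'$ the trait that underlies $X_1$ and $X_2$, we conclude that
\[
\frac\varepsilon2\,\EE(X_1-X_2)^2+\frac\varepsilon4\,\EE\big\|X_1(u_1-u_0)-X_2(u_2-u_0)\big\|^2\to0 .
\]

Thus $X_1-X_2=o(1)$, and $m_1-m_2=o(1)$ by \eqref{sys-m}. It also follows that $\EE\|X_1u_1-X_2u_2\|^2\to0$, and then $\EE\|X_1L_1-X_2L_2\|^2\to0$ by \eqref{sys-L}. Finally, by \eqref{eq:coupling},
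\[
\|\sigma_1-\sigma_2\|^2\le\EE(U_1-U_2)^2=\EE\Big[(X_1-X_2)^2\int s(\cdot,\xi')\,d\pi\Big]+\EE\|X_1L_1-X_2L_2\|^2+o(1)\to0 .
\]

\subsection{End of the proof}\label{subsec:end}
For each fixed $\tau$, the $L^2$ errors in \eqref{eq:x1} and in Section \ref{subsec:eq} tend to $0$, and so does the left side of \eqref{eq:emp}. They still do when $\tau=\tau_N\to0$ slowly enough. The moment bounds on $L,\delta,\sigma,m,x_1,y_1$ do not depend on $\tau$. We have therefore constructed an asymptotic solution, and (i) is proved.

On $\cE$, \eqref{eq:stab} gives $\|x^\star-x\|\le C\tau_N\|\zeta\|=o(\sqrt N)$. With \eqref{eq:x1} and \eqref{eq:emp}, this proves the first claim of (ii) for the constructed solution. By (i), it holds for every asymptotic solution. The Wasserstein claim follows, since $x_1$ and $X$ have bounded fourth moments.

By (i), \eqref{eq:emp} also holds for every asymptotic solution. Under the hypothesis of (iii), it shows that the proportion of $j$ with $\xi_j\in E_N'$ and $y_j>0$ is $\int_{E'_N}\gamma\,d\pi+o_\PP(1)$. Let $z^\star_j=r(\xi_j)+(\Sigma x^\star)_j$. Then $z_1^\star-z_1=o_\PP(1)$, and \eqref{eq:sign} yields
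\begin{equation}\label{eq:noties}
\lim_{t\downarrow0}\limsup_N\PP(|z_1^\star|\le t)=0 .
\end{equation}
So $z_1^\star$, $z_1$ and $y_1$ have the same sign with probability tending to one. This proves (iii).\qed

\section{Proofs of Theorems \ref{th:kernel} and \ref{th:osc}}\label{sec:app}

Write $\bQ_l=(Q_l(\ps{t_i,t_j}))_{i,j\in[N]}$. This matrix is positive semidefinite. We use hypercontractivity on the cube and on the sphere \cite{Bon,Bec}: a polynomial $g$ of degree at most $n$ satisfies $\|g\|_{L^p}\le C(n,p)\|g\|_{L^2}$.

\subsection{Proof of Theorem \ref{th:kernel}}
Take $\xi_i=(t_i,r_i)$. Lemma \ref{lem:norm}-(ii) shows that $\|\Sigma\|$ and the $\|\bQ_l\|$, $k\le l\le k'$, are $O(1)$. The variable $\ps{v_0,u}$ is a polynomial in $t_0$ of bounded degree, and $N\EE_0\ps{v_0,u}^2=\sum_l\alpha_l^2u^\T\bQ_lu$. Assumption \ref{ass:mom} follows by hypercontractivity.

The kernels $e_l=\sqrt{D_l}\,Q_l$ are orthonormal in each variable, and $K=\sum_l\alpha_le_l$. The operator $T$ acts on $\cH_l$ as multiplication by $\alpha_l\sqrt{N/D_l}$. This number tends to $\alpha\sqrt c$ for $l=k$, and to $0$ otherwise. Consequently, each solution of \eqref{sys-k} gives an asymptotic solution of \eqref{sys}, with constant $\delta,\sigma$ and
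\begin{equation}\label{eq:Lk}
m=0,\qquad L=\lambda e_k+\sum_{l>k}\alpha_le_l .
\end{equation}
Theorem \ref{th:main} gives the two convergences. It also shows that $\sigma$ and the law of $X$ are unique. So are then $\delta$ and $\gamma$, and finally $\lambda$, by the first equation.

For existence, consider the asymptotic solution constructed in Section \ref{sec:proof}. Its functions are conditional moments that do not involve the growth rates of the newcomers. They are invariant under the isometries of the sphere or the cube. Hence $\delta,\sigma,m$ are constants, and $L$ is a function of $\ps{t,t'}$. We have $m=0$, because the range of $T$ is orthogonal to the constants.

Equation \eqref{sys-L} now forces \eqref{eq:Lk} up to $o(1)$, with $\lambda$ bounded. Pass to a subsequence along which all the parameters converge. In the limit, $\lambda\ne0$ if $\alpha\ne0$, so $\sigma^2\ge(\lambda^2+\beta^2)\EE\bar r_+^2/\delta^2>0$. The limit therefore solves \eqref{sys-k}.\qed

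\subsection{Proof of Theorem \ref{th:osc}}
Put $a=a_k$ and $b=\sum_{l>k}a_l$. The recurrence
\[
(2l+d-2)\,uQ_l(u)=(l+d-2)Q_{l+1}(u)+lQ_{l-1}(u)
\]
shows that $u^n$ is a convex combination of $Q_0,\dots,Q_n$, in which the weight of $Q_n$ tends to $1$. Thus $f=\sum_la_{l,d}Q_l$, with $a_{l,d}\ge0$, $\sum_la_{l,d}=1$ and $a_{l,d}\to a_l$. The competition matrix splits as
\[
M=a_{0,d}\mathbf 1\mathbf 1^\T+M_{<}+M_{\ge},\qquad M_<=\sum_{1\le l<k}a_{l,d}\bQ_l,\qquad M_\ge=\sum_{l\ge k}a_{l,d}\bQ_l .
\]

\subsubsection*{High degrees}
For $k<l\le2k$, Lemma \ref{lem:norm} gives $\|\bQ_l-\mathrm{Id}\|=o(1)$. The same holds for $l=k$ if $c=0$. For $l>2k$, we have $\EE\|\bQ_l-\mathrm{Id}\|_F\le N/\sqrt{D_{2k+1}}\to0$. Hence $\|M_\ge-M'\|=o_\PP(1)$, where $M'=a\bQ_k+b\,\mathrm{Id}$ if $c>0$, and $M'=(a+b)\mathrm{Id}$ if $c=0$. In particular, $M\geq M_\ge\ge b/2$ with probability tending to one, which gives global stability.

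Let $x'$ be the equilibrium with competition matrix $M'$. If $c=0$, it is the constant vector $\mathbf 1/(a+b)$. If $c>0$, divide the LCP by $a+b$. Theorem \ref{th:kernel} applies with $\alpha=-a\sqrt c/(a+b)$, $\beta=0$ and $\bar r=1/(a+b)$. Set $\nu=-\lambda/(\sqrt c\,\delta)$. The first two equations of \eqref{sys-k} are equivalent to
\[
\nu\delta=\frac a{a+b}(1-c\gamma\nu),\qquad(1-\nu)\delta=\frac b{a+b}.
\]
They force $0<\nu<1$. After rescaling $\sigma$ by $a+b$, system \eqref{sys-k} is thus equivalent to \eqref{sys-c}. It remains to show that the degrees below $k$ do not affect the proportion of survivors.

\subsubsection*{Degree zero}
Let $\hat x$ be the equilibrium for $M_<+M_\ge$. Then $\hat x/(1+a_{0,d}\ps{\mathbf 1,\hat x})$ solves the LCP for $M$. So the two equilibria have the same support.

\subsubsection*{Low degrees}
Let $\mathcal P=\cH_1\oplus\dots\oplus\cH_{k-1}$, which is $\{0\}$ if $k=1$. Its dimension is $D=o(N)$. Let $\Phi$ be the $N\times D$ matrix of the values of an orthonormal basis at the $t_i$. Its rows have norm $\sqrt D$, so $\|\Phi\|=O(\sqrt N)$ by Lemma \ref{lem:norm}-(i). We claim that
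\begin{equation}\label{eq:Phi}
\|\Phi^\T x'\|=o_\PP(N).
\end{equation}
For $c=0$, this follows from $\EE\|\Phi^\T\mathbf 1\|^2=ND$. For $c>0$, let $x$ be the regularized version of $x'$ from Section \ref{sec:proof}, with $\tau$ fixed. By rotation invariance, $\EE\Phi^\T x=0$. By \eqref{eq:ES},
\[
\EE\|\Phi^\T x\|^2\le\EE\|\Phi^\T A\|_F^2\le\EE\big(C\ell\sqrt{ND}+\|\Phi\|\,\|A-A_\ell\|_F\big)^2 .
\]
In view of \eqref{eq:A}, the left side is $o(N^2)$. Since $\|x-x'\|\le C\tau\|\zeta\|$, letting $\tau\to0$ proves \eqref{eq:Phi}.

Write $M_<\hat x=\mathbf p=(p(t_i))_i$ with $p\in\mathcal P$. The slack vectors $\hat w=M_\ge\hat x+\mathbf p-\mathbf 1$ and $w'=M'x'-\mathbf 1$ are nonnegative. They vanish on the supports of $\hat x$ and $x'$, respectively. Both equilibria have norm $O_\PP(\sqrt N)$.

We bound $p$ by the small-ball method of \cite{KM}. The sets $\{g\le u\}$ with $g\in\mathcal P$ and $u\in\RR$ form a class of VC dimension at most $D+1=o(N)$. Their empirical frequencies are therefore uniformly within $o_\PP(1)$ of their probabilities. Each $g\in\mathcal P$ is centered, so hypercontractivity and the Paley-Zygmund inequality give $\pi(g\le-c_0\|g\|)\ge c_0$, with $c_0=c_0(k)>0$. Since $-\mathbf p\le M_\ge\hat x-\mathbf 1$ coordinatewise, we get $\|p\|=O_\PP(1)$.

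Now use $\ps{\hat x-x',\hat w-w'}\le0$ and $\ps{\hat x,\mathbf p}\ge0$. With \eqref{eq:Phi}, they give
\[
b\|\hat x-x'\|^2\le\ps{x',\mathbf p}+o_\PP(N)\le\|p\|\,\|\Phi^\T x'\|+o_\PP(N)=o_\PP(N).
\]
This already proves (i).

Let $c>0$. As $\gamma>1/2$, at least $N/2$ species survive in both equilibria, with probability tending to one. On these species, $\mathbf p$ equals $M'x'-M_\ge\hat x$, a vector of norm $o_\PP(\sqrt N)$. By the uniform law of large numbers, $\pi(|p|\le\eta)\ge1/4$ with probability tending to one, for every $\eta>0$.

The Carbery-Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $g$ of degree at most $k$ satisfies $\PP(|g|\le u\|g\|)\le C_ku^{1/k}$ under a Gaussian measure. Extend $g\in\mathcal P$ harmonically, and evaluate it at a $\mathcal N(0,\mathrm{Id}/d)$ vector instead of at its direction. This changes it by at most $Cd^{-1/2}\|g\|$ in $L^2$. So the inequality holds on the sphere for each fixed $u$, with a larger constant and an $o(1)$ error, uniformly over $\mathcal P$.

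We conclude that $\|p\|=o_\PP(1)$, and hence $\|\hat w-w'\|=o_\PP(\sqrt N)$. The vectors $\hat x-\hat w/(a+b)$ and $x'-w'/(a+b)$ thus differ by $o_\PP(\sqrt N)$. The second is the vector $z^\star$ of \eqref{eq:noties}. So their signs agree at all but $o_\PP(N)$ coordinates, which proves (ii).

\subsubsection*{The limit of $\gamma_k(2)$}
For $c=2$, the first equation of \eqref{sys-c} gives $0<1-2\gamma\nu\le1-\nu$. Thus $(1-2\gamma\nu)^2\le b/a$, and $2\gamma\nu\to1$ as $k\to\infty$. Let $u=1/\sigma$ and let $\Psi$ be the Gaussian distribution function, so that $\gamma=\Psi(u)$. The second equation gives
\[
\psi(u):=\EE(Z+u)_+^2-2\Psi(u)^2=2\gamma^2\big((2\gamma\nu)^{-2}-1\big)\to0 .
\]
But $\psi(0)=0$ and $\psi'(u)=2u\Psi(u)-2\Psi'(u)(2\Psi(u)-1)\ge(1-2/\pi)u$, where $\pi$ now denotes the number. Hence $u\to0$ and $\gamma\to1/2$.\qed

\appendix
\section{Two norm estimates}

\begin{lemma}\label{lem:norm}
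\begin{enumerate}[label=(\roman*)]
\item Let $M$ have $N$ i.i.d.\ centered rows $M_i\in\RR^n$, with $n\le CN$ and $\sup_{\|u\|\le1}\EE\ps{M_1,u}^4\le C$. For every $p\geq1$ and all large $N$,
\[
\EE\|M\|^p\le C_p\big(N^{p/2}+\EE\max_i\|M_i\|^p\big).
\]
\item If $l\ge1$ is fixed and $N\le CD_l$, then $\|\bQ_l-\mathrm{Id}\|=O(\sqrt{N/D_l})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By cutting, padding and rescaling, we may assume that $n=N$ and that the rows have covariance at most $\mathrm{Id}$. Add independent centered Gaussian rows to make them isotropic. The added matrix has norm $O(\sqrt N)$.

Consider a square matrix with i.i.d.\ centered isotropic rows whose marginals have bounded fourth moments. By \cite[Theorem 3]{Tik}, for large $N$ its norm is at most a constant times its largest row norm, with probability at least $1-4/N$. Every fixed quantile of $\|M\|$ is therefore at most a constant times $\sqrt N+\EE\max_i\|M_i\|$. The Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{LT} bounds $\EE\|M\|^p$ by a constant times the sum of $\EE\max_i\|M_i\|^p$ and the $p$-th power of such a quantile.

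(ii) Let $R=\sqrt{D_l/N}(\bQ_l-\mathrm{Id})$ and $R'=(\sqrt{D_l/N}\,Q_l(\ps{t_i,t'_j}))_{i,j\in[N]}$, where $(t'_j)$ is an independent sample. The matrix $R$ is four times the average of its blocks $R_{JJ^c}$ over $J\subset[N]$. Hence $\EE\|R\|^p\le4^p\EE\|R'\|^p$.

Given $(t_j')$, the rows of $\sqrt NR'$ are i.i.d.\ and centered. Their covariance $\bQ'_l$ is a copy of $\bQ_l$. By hypercontractivity, (i) applies after dividing them by $\|\bQ_l'\|^{1/2}$. Given $t_i$, the squared norm of the $i$-th row of $R'$ is an average of $N$ i.i.d.\ variables with mean one and bounded moments. By Rosenthal's inequality and a union bound, the largest row norm is $O(1)$. Therefore
\[
\EE\|R\|^p\le C_p\big(1+\EE\|\bQ_l\|^{p/2}\big)\le C'_p\big(1+(\EE\|R\|^p)^{1/2}\big).
\]
The left side is finite for each $N$, so it is bounded.
\end{proof}

\end{document}
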